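# Nested Anchors for Near-Optimal Decentralized Optimization on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine, up to a factor $O(\log^{3/2}n)$, how many messages are needed to minimize an average of smooth functions held by the $n$ nodes of an arbitrary network. The answer is governed by a parameter $\Lambda$ computed from nearest-neighbor distances. For strongly convex problems with condition number $\kappa$, (i) we give an accelerated token algorithm that sends $\tilde O((n+\Lambda\sqrt\kappa)\log(1/\varepsilon))$ messages; (ii) we prove a nearly matching lower bound on every graph, for randomized protocols with any routing and any message size; (iii) we show that expanders, hypercubes and grids of dimension at least three allow the same rate as a star, with no logarithmic loss. Finally, we show that $\Lambda$ also governs the non-convex case.

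## 1 Introduction

We study decentralized problems of the form
$$\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{v\in V}f_v(x)\Big\},\tag{1}$$
where $V$ is the set of $n\ge2$ nodes of a connected undirected graph $G$. Each $f_v$ is convex, $L$-smooth, and accessible only at node $v$. The average $f$ is $\mu$-strongly convex, with minimizer $x^*$, minimum $f^*$, and $\kappa=L/\mu\ge4$. A message across an edge $e$ costs $\ell_e>0$, so unit costs count messages. Given $\varepsilon\le1/2$, we want a point with $f(\hat x)-f^*\le\varepsilon(f(0)-f^*)$ at the smallest total cost.

The number of synchronous *rounds* needed for (1) is well understood. Accelerated gossip takes $O(\sqrt{\kappa\chi}\log(1/\varepsilon))$ rounds, where $\chi$ is the condition number of the graph Laplacian, and this is optimal on worst-case graphs (Scaman et al., 2017; Kovalev et al., 2020b). However, each round uses every edge. Counted in messages, it is at least as cheap to run Nesterov's method over a spanning tree, which takes $O(n\sqrt\kappa\log(1/\varepsilon))$.

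Token algorithms aim to save messages by moving one model along a random walk (Mao et al., 2020; Hendrikx, 2022; Even, 2023). Their guarantees scale with the hitting time of the walk or with larger quantities, hence at least linearly in $n$. Even (2023) also proves a hitting-time lower bound, for a prescribed walk and with only $f$ required to be $L$-smooth. On a star, variance reduction does better: $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ messages suffice (Allen-Zhu, 2017; Lan and Zhou, 2018), and the term $\sqrt{n\kappa}$ is optimal for finite sums (Woodworth and Srebro, 2016). To the best of our knowledge, the optimal number of messages on a general graph has remained open, even for a planar grid.

We answer this question using two quantities. One is the cost $W$ of a minimum spanning tree. For the other, let $\rho_k(v)$ be the shortest-path distance from $v$ to its $k$-th nearest other node, let $\bar\rho_k=\frac1n\sum_v\rho_k(v)$, and set
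$$\Lambda:=\max_{1\le k\le n/2}\ \sqrt{n/k}\;\bar\rho_k.\tag{2}$$
With unit costs, $W=n-1$ and $\sqrt n\le\Lambda\le\sqrt{n\operatorname{diam}(G)}$.

First, we design a token algorithm whose messages carry at most three vectors and whose expected cost is
$$O\Big(\big(W+\Lambda\sqrt\kappa\,\log^{3/2}n\big)\log\frac1\varepsilon\Big).$$

Second, we prove that on every graph, every protocol has worst-case expected cost
$$\Omega\Big(\Big(\frac W{\log n}+\Lambda\sqrt\kappa\Big)\log\frac1\varepsilon\Big).$$

| Graph | Accelerated gossip | Spanning tree | Algorithm 1 | Lower bound |
|---|---|---|---|---|
| path, cycle | $n^2$ | $n$ | $n$ | $n$ |
| square planar grid | $n^{3/2}$ | $n$ | $\sqrt n\log^{3/2}n$ | $\sqrt n$ |
| cubic grid, fixed dimension $m\ge3$ | $n^{1+1/m}$ | $n$ | $\sqrt n$ | $\sqrt n$ |
| hypercube | $n\log^{3/2}n$ | $n$ | $\sqrt n$ | $\sqrt n$ |
| bounded-degree expander | $n$ | $n$ | $\sqrt n$ | $\sqrt n$ |

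*Table 1. Order of the number of messages, divided by $\sqrt\kappa\log(1/\varepsilon)$, when $\kappa\ge n$.*

Note that a gap of $O(\log^{3/2}n)$ remains on general graphs. The lower bound concerns high dimension and $\varepsilon\le(8n)^{-10}$. The graph is fixed and known, and we measure total communication rather than latency.

## 2 A Framework for Counting Messages

This section defines the protocols under study and builds the algorithm.

### 2.1 The Communication Model

A *protocol* performs at most $Q$ actions, where $Q$ is finite and independent of the dimension, but otherwise arbitrary. There are two kinds of action.

- In a *query*, a node $v$ obtains $(f_v(x),\nabla f_v(x))$ at any point $x$, at no cost.
- In a *message*, a node sends data of any size across an edge $e$, at cost $\ell_e$.

The *schedule* lists, in order, which node queries or which directed edge is used, and it names the output node. The *view* of a node consists of the answers and messages it has received. Query points, messages and the output are measurable functions of the acting node's view, the schedule, and a shared random seed. The schedule may be chosen in any way, even by a party that knows all the $f_v$. The model thus covers gossip, one or several random walks, and adaptive routing.

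We denote by $\mathcal C(G)$ the infimum of the worst-case expected cost over protocols that succeed with probability at least $2/3$ on every instance, in every dimension.

### 2.2 An Accelerated Iteration with Several Anchors

Set $\theta=1/(2\sqrt\kappa)$ and $\gamma=2L\theta=\sqrt{L\mu}$. Take a point $z$, anchors $w_0,\dots,w_J$, and weights $\alpha_j\ge0$ with sum $1-\theta$. We perform
$$y=\theta z+\sum_{j=0}^J\alpha_jw_j,\qquad z^+=\frac{\gamma z+\mu y-g}{\gamma+\mu},\qquad x^+=y+\theta(z^+-z),\tag{A}$$
where $g$ estimates $\nabla f(y)$. We write
$$D(w,y)=f(w)-f(y)-\langle\nabla f(y),w-y\rangle,\qquad H(w,y)=\frac1n\sum_v\|\nabla f_v(w)-\nabla f_v(y)\|^2.$$
For convex $L$-smooth components, $H(w,y)\le2LD(w,y)$ (Nesterov, 2004, Theorem 2.1.5).

**Relation to earlier methods.** Pulling $y$ toward an anchor, so that $D(w,y)$ pays for the variance of $g$, is the mechanism of Katyusha (Allen-Zhu, 2017). We refresh anchors at random times, following Hofmann et al. (2015) and the accelerated methods of Kulunchakov and Mairal (2019) and Kovalev et al. (2020a).

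Those analyses use a single exact anchor, which is too costly here. On a planar grid, a tour through $b$ random nodes costs about $\sqrt{nb}$, and refreshing the anchor every $b$ iterations costs $n/b$ per iteration. The best balance is $n^{2/3}$, well above $\Lambda\asymp\sqrt n$.

We therefore use nested anchors with inexact gradients, as Zhou et al. (2020) do for non-convex problems. Reusing an inexact gradient creates a bias, which acceleration can amplify. We remove it by rare, reweighted corrections, a device from unbiased multilevel Monte Carlo (Rhee and Glynn, 2015).

### 2.3 Gradient Estimator and Token Algorithm

The state is kept at a *root* $o$ that minimizes the sum of distances to all nodes. For an integer $b\ge1$, draw a uniformly random set $B$ of $\min(b,n)$ nodes and define
$$T_b(x,y)=\frac1{|B|}\sum_{v\in B}\big(\nabla f_v(x)-\nabla f_v(y)\big).$$
This estimator has mean $\nabla f(x)-\nabla f(y)$ and variance at most $H(x,y)/b$. Every evaluation uses a fresh set.

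To evaluate $T_b$, a token carrying $x$, $y$ and a running sum makes a depth-first tour of a cheapest tree containing $o$ and $B$. Let $s(b)$ be the expected cost of that tree. A tour costs $2s(b)$ on average, and a full gradient costs $2s(n)=2W$. Using a polynomial-time 2-approximation of the tree changes only constants.

Choose $J\ge1$ and integers $b_0,\dots,b_{J-1}$ such that
$$\sum_{j=0}^{J-1}\frac{4^j}{b_j}\le\frac1{12}.\tag{3}$$
Let $p_j=2^{-j}$. Put $\beta_j=2^j/b_j$ for $j<J$ and $\beta_J=0$. Define
$$\alpha_j=4(\beta_{j-1}+\beta_j)\quad(1\le j\le J),\qquad\alpha_0=1-\theta-\sum_{j\ge1}\alpha_j.$$
By (3), $\sum_{j\ge1}\alpha_j/p_j\le1$. In particular, $\sum_{j\ge1}\alpha_j\le1/2$ and $\alpha_0\ge0$.

> **Algorithm 1: Iteration (A) with nested anchors**
>
> **Initialization:** $z=w_0=\dots=w_J=0$; $m_j=0$ for $1\le j<J$; $m_J=\nabla f(0)$.
>
> **For** $k=1,\dots,K$:
> 1. Compute $y$ by (A). Draw independent $I_j\sim\mathrm{Bernoulli}(p_j)$ for $1\le j<J$.
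> 2. Form the following estimator, evaluating the $j$-th correction only when $I_j=1$:
> $$g=T_{b_0}(y,w_1)+\sum_{j=1}^Jm_j+\sum_{j=1}^{J-1}\frac{I_j}{p_j}\big(T_{b_j}(w_j,w_{j+1})-m_j\big).$$
> 3. Compute $z^+$ and $x^+$ by (A). Set $z\leftarrow z^+$ and $x_k=x^+$.
> 4. Draw $U$ uniformly in $[0,1]$. Set $w_j\leftarrow x_k$ for every $j$ with $U\le p_j$.
> 5. For every $j\ge1$ with $U\le p_j$, set $m_j\leftarrow T_{b_j}(w_j,w_{j+1})$ if $j<J$, or $m_J\leftarrow\nabla f(w_J)$ if $j=J$.
>
> **Output:** $x_K$.

The route depends only on the shared seed. The root stores $O(J)$ vectors, and the other nodes store none between visits.

## 3 Convergence Analysis and Communication Cost

Section 3.1 bounds the number of iterations, and Section 3.2 bounds their cost. The proofs are in the appendix.

### 3.1 Graph-Independent Convergence Result

**Proposition 1 (One-step relation).** *If $g$ has conditional mean $\nabla f(y)$ given the past, iteration (A) satisfies*
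$$\begin{aligned}\mathbb E\Big[f(x^+)-f^*+\tfrac{\theta(\gamma+\mu)}2\|z^+-x^*\|^2\Big]\le{}&\mathbb E\Big[\sum_j\alpha_j(f(w_j)-f^*)+\tfrac{\theta\gamma}2\|z-x^*\|^2\Big]\\&+\mathbb E\Big[\tfrac1{2L}\|g-\nabla f(y)\|^2-\sum_j\alpha_jD(w_j,y)\Big].\end{aligned}$$

The estimator is designed to make the last line nonpositive.

**Proposition 2 (Variance with inexact anchors).** *At each iteration of Algorithm 1, $g$ is conditionally unbiased, and*
$$\mathbb E\|g-\nabla f(y)\|^2\le2L\sum_{j=1}^J\alpha_j\,\mathbb ED(w_j,y).$$

**Theorem 1 (Accelerated convergence).** *If (3) holds and $2^J\le4\sqrt\kappa$, then*
$$\mathbb Ef(x_K)-f^*\le5\Big(1-\frac1{8\sqrt\kappa}\Big)^{K-1}(f(0)-f^*).$$

The method thus has the iteration count of deterministic acceleration, although it uses a batch of size $b_j$ only about once every $2^j$ iterations.

### 3.2 Cost on a Given Graph

**Lemma 1 (Cost of a random batch).** *For every $b\ge1$, we have $s(b)\le10\Lambda\sqrt b$. In particular, $W\le10\Lambda\sqrt n$. If $\bar\rho_k\le Ak^a$ for all $k<n$, with $0<a<1/2$, then also $s(b)\le2An^ab^{1-a}$.*

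We now fix
$$J=\lceil\log_4\min(n,\kappa)\rceil,\qquad b_j=36\cdot4^j\min\{J,(J-j)^2\}.\tag{4}$$
This choice does not depend on the edges of $G$. It satisfies (3) because $1+\pi^2/6<3$.

**Corollary 1 (Arbitrary graphs).** *Algorithm 1 with (4) gives*
$$\mathcal C(G)=O\big((W+\Lambda\sqrt\kappa\,J^{3/2})\log(1/\varepsilon)\big).$$
*Its expected cost is also $O(W\sqrt\kappa\log(1/\varepsilon))$, and it evaluates $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ gradients in expectation.*

**Corollary 2 (Graphs of dimension above two).** *Assume unit costs and $\bar\rho_k\le Ak^a$ for all $k<n$, with $0<a<1/2$. Then the algorithm sends $O((n+\sqrt{n\kappa})\log(1/\varepsilon))$ messages in expectation, with a constant depending only on $A$ and $a$.*

This covers the last three rows of Table 1. Indeed, $\bar\rho_k=O(k^{1/m})$ on grids, and $\bar\rho_k=O(\log(k+1))$ on hypercubes and expanders.

**Corollary 3 (Trees, edge by edge).** *Let $G$ be a tree, and let $n_e$ be the size of the smaller component of $G-e$. The expected number of messages across each edge $e$ is*
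$$O\big((1+\sqrt{J\kappa n_e/n})\log(1/\varepsilon)\big).$$

## 4 Lower Bounds for All Protocols

A *cut* is a nonempty proper subset $S\subset V$, and we write $n_S=\min(|S|,n-|S|)$. We first show that one instance can force traffic across many cuts at once.

The construction splits Nesterov's quadratic chain between the two sides of each cut, as in Arjevani and Shamir (2015) and Scaman et al. (2017). It hides directions behind flat regions, as in Woodworth and Srebro (2016). Our flat regions are cones, so query points need not be bounded.

**Proposition 3 (Simultaneous cut bound).** *Let $\varepsilon\le(8n)^{-10}$, and let $S_1,\dots,S_N$ be cuts with $N\le2n$. For every protocol, there is an instance with $L$-smooth, $\mu$-strongly convex components on which the following holds with probability at least $5/6$. If the output is $\varepsilon$-accurate, then for every $i$ the number $k_i$ of messages across $S_i$ satisfies*
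$$k_i\ge\max\Big\{\frac1{16}\sqrt{\frac{\kappa n_{S_i}}n},\ \frac1{4\log(5n)}\Big\}\log\frac1\varepsilon.$$

A *packing* assigns weights $\lambda_i>0$ to cuts $S_i$ so that, for each edge $e$, the cuts crossed by $e$ have total weight at most $\ell_e$. Any execution then costs at least $\sum_i\lambda_ik_i$. Chattopadhyay et al. (2014) sum two-party bounds over cuts in this way for discrete problems.

The next lemma uses region growing (Leighton and Rao, 1999) and the classical moat packing for spanning trees (see Goemans and Williamson, 1995).

**Lemma 2 (Two packings).** *Every graph has a packing with $\sum_i\lambda_i\sqrt{n_{S_i}/n}\ge2^{-12}\Lambda$, and a packing with $\sum_i\lambda_i\ge W/2$. Each uses at most $2n$ cuts.*

**Theorem 2 (Lower bound on every graph).** *There is a universal $c>0$ such that, for every $G$, $\kappa\ge4$ and $\varepsilon\le(8n)^{-10}$,*
$$\mathcal C(G)\ge c\Big(\frac W{\log(5n)}+\Lambda\sqrt\kappa\Big)\log\frac1\varepsilon.$$

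Thus Corollary 1 is optimal within $O(\log^{3/2}n)$, and Corollary 2 is optimal within a constant when $\kappa\ge n$. On a tree, Proposition 3 applies to all $n-1$ edge cuts together. It shows that Corollary 3 is optimal within $O(\sqrt{\log n})$ on each edge with $\kappa n_e\ge n$.

## 5 Non-Convex Objectives

We now drop convexity. We assume mean-square smoothness, $H(x,y)\le L^2\|x-y\|^2$, and $f(0)-\inf f\le\Delta$. Success means $\|\nabla f(\hat x)\|\le\varepsilon$, and $\mathcal C_{\rm nc}(G)$ denotes the corresponding optimal cost.

**Theorem 3 (Stationary points).** *There are universal $c_0,c,C>0$ such that, for every $G$ and $\varepsilon^2\le c_0L\Delta/\sqrt n$,*
$$c\,\Lambda\frac{L\Delta}{\varepsilon^2}\le\mathcal C_{\rm nc}(G)\le C\,\Lambda\log^{3/2}(2n)\frac{L\Delta}{\varepsilon^2}.$$
*Under the graph assumptions of Corollary 2, $\mathcal C_{\rm nc}(G)=\Theta(\sqrt n\,L\Delta/\varepsilon^2)$.*

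The upper bound combines Lemma 1 with nested variance reduction (Zhou et al., 2020) and normalized steps (Fang et al., 2018). The lower bound reuses the first packing of Lemma 2.

## A Auxiliary Mathematical Results

### A.1 Hidden Directions in a Network

Fix cuts $S_1,\dots,S_N$, integers $M_i\ge1$, and $\tau\in(0,1/4]$. Let $x$ consist of blocks $x_{i,j}\in\mathbb R^p$, for $i\le N$ and $j\le M_i+1$. Let $\xi_{i,j}$ be a unit vector supported on block $(i,j)$. We say that $x$ *misses* $\xi_{i,j}$ if $|\langle\xi_{i,j},x\rangle|\le\tau\|x_{i,j}\|$.

A *chain instance* is built from differentiable functions $h_0$ and $h_{i,j}$, $1\le j\le M_i$, with the following properties.

- The common part $h_0$ depends on the directions only through the $\xi_{i,1}$.
- The *link* $h_{i,j}$ depends on them only through $\xi_{i,j}$ and $\xi_{i,j+1}$. Its value and gradient vanish at every point that misses both.

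Nodes in $S_i$ *hold* the odd links of chain $i$, and the other nodes hold its even links. Writing $S_i(v)$ for the side of the cut that contains $v$, we set
$$f_v=h_0+\sum_i\frac n{|S_i(v)|}\sum_{j:\ v\text{ holds }h_{i,j}}h_{i,j},\qquad\text{so that}\qquad f=h_0+\sum_{i,j}h_{i,j}.\tag{5}$$

**Lemma A.1 (One direction per crossing).** *Let $p$ be large enough in terms of $Q$, $G$, $\tau$ and $(M_i)_{i\le N}$. For every protocol, there is a choice of directions for which, with probability at least $5/6$, the output misses every $\xi_{i,j}$ with $j>k_i+2$. Here $k_i$ is the number of messages across $S_i$.*

*Proof.* Draw the directions independently and uniformly in their blocks. Fix the seed and a schedule.

Give each node counters $c_i(v)$, initially $1$. When $v$ queries, increase $c_i(v)$ by one if $v$ holds link $c_i(v)$ of chain $i$. When $u$ sends to $v$, replace $c_i(v)$ by $\max(c_i(u),c_i(v))$. The counters depend only on the schedule.

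We claim that $c_i(v)\le k_i+2$. Round the largest counter in $S_i$ up to an even number, and the largest counter outside $S_i$ up to an odd number. The larger of the two starts at $2$. Queries and messages within one side leave it unchanged, and a message across the cut increases it by at most one. This proves the claim.

Now consider a modified run. In it, a query at $v$ omits all links $h_{i,j}$ with $j>c_i(v)$, where the counters are taken before the query. By induction on the actions, the view of $v$ depends only on the directions $\xi_{i,j}$ with $j\le c_i(v)$. Hence a query point or output of $v$ is independent of each $\xi_{i,j}$ with $j>c_i(v)$. By Markov's inequality for the squared inner product, it fails to miss that direction with probability at most $1/(\tau^2p)$. If no such failure occurs, all omitted links have zero value and gradient, so the modified run equals the true run.

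The numbers of schedules, queries and directions are finite and do not depend on $p$. By a union bound, for large $p$ the conclusion holds for all schedules simultaneously with probability at least $5/6$. Averaging over the seed then yields one fixed choice of directions. ∎

### A.2 Two Kinds of Links

**Lemma A.2 (A quadratic with a flat cone).** *Let $\|a\|\le\sqrt2$, $0<\tau\le1/4$, and $h_a(x)=\frac12(|\langle a,x\rangle|-2\tau\|x\|)_+^2$. Then $\nabla h_a$ is Lipschitz, and*
$$0\le\tfrac12\langle a,x\rangle^2-h_a(x)\le3\tau\|x\|^2,\qquad-10\tau I\preceq\nabla^2h_a\preceq aa^\top+10\tau I\quad\text{a.e.}$$

*Proof.* The difference of values lies between $0$ and $2\tau\|x\|\,|\langle a,x\rangle|$, which gives the first claim.

Put $\phi=|\langle a,x\rangle|-2\tau\|x\|$ and $\bar x=x/\|x\|$. On the open cone $\{\phi>0\}$, we have $\nabla\phi=\pm a-2\tau\bar x$, $\nabla h_a=\phi\nabla\phi$, and
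$$\nabla^2h_a=\nabla\phi\nabla\phi^\top-\frac{2\tau\phi}{\|x\|}(I-\bar x\bar x^\top).$$
This matrix differs from $aa^\top$ by at most $6\sqrt2\tau+4\tau^2\le10\tau$ in operator norm. The gradient tends to zero at the boundary of the cone and is zero outside it, so it is Lipschitz. ∎

For the non-convex case, we use a bounded radial map and a smooth gate, as in Carmon et al. (2020) and Peng et al. (2026). Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For a single chain with $M\ge1$ links, let $\sigma_j=\sqrt{1+\|x_j\|^2}$, $t_j=\langle\xi_j,x\rangle/\sigma_j$, and
$$F_M(x)=\Big[\tfrac12\|x\|^2-100(1+t_1)\Big]-\sum_{j=1}^M100\,\psi(t_j)(1+t_{j+1}).$$
The bracket is the common part, and the remaining terms are links for $\tau=1/4$. The first two derivatives of $t_j$ are bounded independently of $p$, and links of equal parity act on disjoint blocks. So the common part, the sum of odd links and the sum of even links are each $L_0$-smooth, for a universal constant $L_0$.

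**Lemma A.3 (Gradient barrier).** *We have $F_M(0)-\inf F_M\le300M$. If $x$ misses $\xi_{M+1}$, then $\|\nabla F_M(x)\|>1$.*

*Proof.* The first claim follows from $F_M(0)=-100$ and $F_M\ge-200(M+1)$.

Suppose $\|\nabla F_M(x)\|\le1$. We show by induction that $t_j>1/2$ for all $j\le M+1$, which proves the second claim. The gradient in block $j$ is $x_j-A_j\nabla t_j$ for a scalar $A_j$. Since $\psi'\ge0$, we have $A_j\ge100$ whenever $j=1$ or $t_{j-1}>1/2$.

Put $r=A_j/\sigma_j$. Since $\|\nabla t_j\|\le1/\sigma_j$, we get $\sigma_j\le1+\|x_j\|\le2+r$. Thus $r(2+r)\ge100$, and so $r>9$. Moreover,
$$\langle\xi_j,\nabla F_M(x)\rangle=\sigma_jt_j-r(1-t_j^2).$$

- If $0\le t_j\le1/2$, this is at most $1-r/4<-1$.
- If $-\sqrt3/2\le t_j<0$, it is at most $-r/4<-1$.
- If $t_j<-\sqrt3/2$, then $\sigma_j\ge(1-t_j^2)^{-1/2}>2$, so it is below $-\sqrt3$.

Each case contradicts $\|\nabla F_M(x)\|\le1$. Hence $t_j>1/2$. ∎

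## B Proofs of the Main Results

### B.1 Proof of Proposition 1

Since $x^+=\theta z^++\sum_j\alpha_jw_j$, smoothness gives
$$f(x^+)\le\sum_j\alpha_j\big(f(w_j)-D(w_j,y)\big)+\theta\big(f(y)+\langle\nabla f(y),z^+-y\rangle\big)+\tfrac{L\theta^2}2\|z^+-z\|^2.$$
The point $z^+$ minimizes the $(\gamma+\mu)$-strongly convex function
$$x\mapsto\langle g,x-y\rangle+\tfrac\mu2\|x-y\|^2+\tfrac\gamma2\|x-z\|^2.$$
Compare its values at $z^+$ and $x^*$, and use the strong convexity of $f$. With $\zeta=g-\nabla f(y)$, this yields
$$\begin{aligned}f(y)+\langle\nabla f(y),z^+-y\rangle\le{}&f^*+\langle\zeta,x^*-z^+\rangle+\tfrac\gamma2\|z-x^*\|^2\\&-\tfrac{\gamma+\mu}2\|z^+-x^*\|^2-\tfrac\gamma2\|z^+-z\|^2.\end{aligned}$$
Substitute this into the first inequality, and recall that $\theta\gamma/2=L\theta^2$. The result follows from $\mathbb E\langle\zeta,x^*-z\rangle=0$ and
$$\theta\langle\zeta,z-z^+\rangle-\tfrac{L\theta^2}2\|z^+-z\|^2\le\tfrac1{2L}\|\zeta\|^2.\qquad∎$$

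### B.2 Proof of Proposition 2

For $1\le j<J$, write $\delta_j=\nabla f(w_j)-\nabla f(w_{j+1})$ and $H_j=H(w_j,w_{j+1})$. The $j$-th correction has conditional mean $\delta_j-m_j$, and $m_J=\nabla f(w_J)$ at all times. The conditional mean of $g$ therefore telescopes to $\nabla f(y)$.

Let $E_j=\|m_j-\delta_j\|^2-H_j/b_j$, which is zero initially. We show that $\mathbb EE_j\le0$ at every iteration. If $U>p_j$, then also $U>p_{j+1}$, so $E_j$ is unchanged. If $U\le p_j$, then $m_j$ is computed from a fresh batch after the anchors have been set, so the new $E_j$ has nonpositive conditional mean. Since $U$ is independent of the earlier state, $\mathbb EE_j^+\le(1-p_j)\mathbb EE_j$, and the claim follows by induction.

Given the past, the random terms in $g$ are independent. The conditional variance of $g$ is thus at most
$$\frac{H(y,w_1)}{b_0}+\sum_{j=1}^{J-1}\frac1{p_j}\Big(\frac{H_j}{b_j}+\|m_j-\delta_j\|^2\Big).$$
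Its expectation is at most $\beta_0\mathbb EH(y,w_1)+2\sum_{j=1}^{J-1}\beta_j\mathbb EH_j$. Finally, $H(y,w_1)\le2LD(w_1,y)$ and
$$H_j\le2H(w_j,y)+2H(w_{j+1},y)\le4L\big(D(w_j,y)+D(w_{j+1},y)\big).$$
The resulting coefficient of $\mathbb ED(w_j,y)$ is at most $8L(\beta_{j-1}+\beta_j)=2L\alpha_j$. ∎

### B.3 Proof of Theorem 1

Let $\omega=\theta/4=1/(8\sqrt\kappa)$. The assumption on $J$ gives $p_j\ge2\omega$ for all $j$. For $0\le j\le J$, set $c_j=\alpha_j/(p_j-\omega)$. Since $\sum_{j\ge0}\alpha_j/p_j\le2$, we have
$$\sum_jc_j\le4,\qquad\sum_jc_jp_j\le\sum_j\alpha_j\Big(1+\frac{2\omega}{p_j}\Big)\le1-\theta+4\omega=1.$$

Define
$$\varphi_j=\mathbb Ef(w_j)-f^*,\qquad R=\tfrac{\theta(\gamma+\mu)}2\mathbb E\|z-x^*\|^2,\qquad\Psi=\sum_jc_j\varphi_j+R.$$
Note that $\mu/(\gamma+\mu)=1/(\sqrt\kappa+1)\ge\omega$. Propositions 1 and 2 therefore give
$$\mathbb Ef(x^+)-f^*+R^+\le\sum_j\alpha_j\varphi_j+(1-\omega)R.\tag{6}$$
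Step 4 gives $\varphi_j^+=(1-p_j)\varphi_j+p_j(\mathbb Ef(x^+)-f^*)$. Combining this with (6) and $\sum_jc_jp_j\le1$,
$$\Psi^+\le\sum_j\big(c_j(1-p_j)+\alpha_j\big)\varphi_j+(1-\omega)R=(1-\omega)\Psi.$$

Initially, strong convexity gives $R\le\theta(\sqrt\kappa+1)(f(0)-f^*)\le f(0)-f^*$. Hence $\Psi\le5(f(0)-f^*)$ at the start. Since $\alpha_j\le c_j$, the right side of (6) is at most $\Psi$. Applying this at iteration $K$ proves the theorem. ∎

### B.4 Proof of Lemma 1

We may assume $b\le n$. List the nodes in uniformly random order $v_1,\dots,v_n$, and let
$$r_i=\mathbb E\operatorname{dist}\big(v_{i+1},\{v_1,\dots,v_i\}\big).$$
The choice of the root gives $\mathbb E\operatorname{dist}(o,v_1)\le r_1$. Joining each node to its nearest predecessor shows that
$$s(b)\le r_1+\sum_{i=1}^{b-1}r_i.\tag{7}$$

Rank the other nodes by their distance from $v_{i+1}$, breaking ties in a fixed way. The smallest rank $Z$ among its predecessors is the minimum of a uniform $i$-subset of $\{1,\dots,n-1\}$, whatever $v_{i+1}$ is. Hence $r_i=\mathbb E\bar\rho_Z$ and $\mathbb EZ=n/(i+1)$.

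Let $k_0=\lfloor n/2\rfloor$. The closed ball of radius $\rho_{k_0}(v)$ around $v$ contains more than $n/2$ nodes, so any two such balls meet. It follows that
$$r_1=\frac1{n-1}\sum_{k=1}^{n-1}\bar\rho_k\le2\bar\rho_{k_0}\le\sqrt2\Lambda.$$
For $k\le n/2$, we have $\bar\rho_k\le\Lambda\sqrt{k/n}$. For $k>n/2$, the event $Z=k$ requires rank $k$ to be chosen and the other $i-1$ ranks to exceed it. Its probability is at most $i2^{1-i}/(n-1)$. By Jensen's inequality,
$$r_i\le\frac\Lambda{\sqrt{i+1}}+i2^{1-i}r_1.$$
Since $\sum_{i\ge1}i2^{1-i}=4$, inequality (7) gives $s(b)\le2\Lambda\sqrt b+5\sqrt2\Lambda\le10\Lambda\sqrt b$.

Under the growth assumption, Jensen's inequality gives $r_i\le A(n/(i+1))^a$. Then (7) is at most $An^a\sum_{i=1}^bi^{-a}\le2An^ab^{1-a}$. ∎

### B.5 Proof of Corollaries 1–3

The choice (4) satisfies $2^J\le2\sqrt{\min(n,\kappa)}$ and $2^{-J}\le n^{-1/2}+\kappa^{-1/2}$. By Theorem 1 and Markov's inequality, $K=O(\sqrt\kappa\log(1/\varepsilon))$ iterations give success probability $2/3$.

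On average, an iteration uses at most $2p_j$ batches at level $j$ and $p_J$ full gradients. The expected cost is therefore at most
$$2W+K\Big(4\sum_{j<J}2^{-j}s(b_j)+2^{1-J}W\Big).\tag{8}$$

*Corollary 1.* Lemma 1 gives $2^{-j}s(b_j)\le60\Lambda\sqrt J$ and $2^{-J}W\le10\Lambda+W/\sqrt\kappa$. This proves the first bound. The second follows from $s(b)\le W$. The expected number of gradients per iteration is of order
$$\sum_{j<J}2^j(J-j)^2+n2^{-J}=O\big(\sqrt n+n/\sqrt\kappa\big).$$

*Corollary 2.* By Lemma 1 and $a<1/2$,
$$\sum_{j<J}2^{-j}s(b_j)\le72An^a\sum_{j<J}2^{j(1-2a)}(J-j)^2=O\big(n^a2^{J(1-2a)}\big)=O(\sqrt n).$$
Insert this and $W=n-1$ into (8).

*Corollary 3.* The side of $e$ away from the root has at most $n/2$ nodes. Otherwise, moving the root one edge toward that side would reduce its sum of distances. A batch of size $b$ therefore uses $e$ with probability at most $\min(1,bn_e/n)$. For every $t>0$,
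$$\sum_{j\ge0}2^{-j}\min(1,4^jt)\le4\sqrt t.$$
Take $t=36Jn_e/n$, and add the $1+K2^{-J}$ expected full gradients. ∎

### B.6 Proof of Proposition 3

**The instance.** Let $\nu_i=Ln_{S_i}/(8n)$, and let $q_i\in(0,1)$ solve $\nu_i(1-q_i)^2=2\mu q_i$. Choose $M>Q+2$ such that $q_i^{2(M-Q-2)}\le1/2$ for all $i$. All chains have $M$ links. Set
$$a_{i,j}=\xi_{i,j}-\xi_{i,j+1}\quad(j<M),\qquad a_{i,M}=\sqrt{1-q_i}\,\xi_{i,M}.$$
We use (5) with
$$h_0(x)=\mu\|x\|^2-2\mu\sum_i\frac{\langle\xi_{i,1},x\rangle}{\sqrt{1-q_i}},\qquad h_{i,j}=\nu_ih_{a_{i,j}},$$
where $h_a$ is defined in Lemma A.2. A point that misses $\xi_{i,j}$ and $\xi_{i,j+1}$ satisfies $|\langle a_{i,j},x\rangle|\le2\tau\|x\|$, so these are valid links. Below, $\tau$ is taken small enough independently of $p$, and then $p$ is chosen by Lemma A.1.

The vectors $a_{i,j}$ of the links held by one node are orthogonal and have squared norm at most $2$. Their coefficients in $f_v$ are at most $L/8$. By Lemma A.2, for small $\tau$ we have, almost everywhere,
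$$\mu I\preceq\nabla^2f_v\preceq(3\mu+L/4)I\preceq LI.$$
So the instance is admissible.

**Comparison with a quadratic.** Let $\Phi(x)=h_0(x)+\sum_{i,j}\frac{\nu_i}2\langle a_{i,j},x\rangle^2$. The equation defining $q_i$ shows that $\nabla\Phi$ vanishes at
$$x^\circ=\sum_i\sum_{j=1}^M\sqrt{1-q_i}\;q_i^{j-1}\xi_{i,j}.$$
At this point, $\Phi(x^\circ)=-N\mu$ and $\|x^\circ\|^2\le N$.

Lemma A.2 gives $\Phi(x)-\eta\|x\|^2\le f(x)\le\Phi(x)$, where $\eta=3\tau M\sum_i\nu_i$. Consequently, $f^*\le-N\mu$ and
$$f(x)\ge-N\mu+(\mu-2\eta)\|x-x^\circ\|^2-2\eta N.\tag{9}$$
Since $f(0)=0$, it follows that $f(0)-f^*\le2N\mu$ when $\eta\le\mu/2$.

**Accuracy forces crossings.** Work on the event of Lemma A.1, and fix $i$. In each block $j>k_i+2$, the output misses $\xi_{i,j}$, so $\|\hat x_{i,j}-x^\circ_{i,j}\|^2\ge(1-\tau^2)\|x^\circ_{i,j}\|^2$. Since $k_i\le Q$,
$$\|\hat x-x^\circ\|^2\ge(1-\tau^2)\frac{q_i^{2(k_i+2)}-q_i^{2M}}{1+q_i}\ge\frac{1-\tau^2}4\,q_i^{2(k_i+2)}.$$
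For small $\tau$, inequality (9) then gives $f(\hat x)-f^*\ge\mu q_i^{2(k_i+2)}/8$. An $\varepsilon$-accurate output therefore requires $q_i^{2(k_i+2)}\le16N\varepsilon$.

The equation for $q_i$ reads $(q_i^{-1/2}-q_i^{1/2})^2=16n/(\kappa n_{S_i})$. It implies
$$\log(1/q_i)\le4\sqrt{n/(\kappa n_{S_i})},\qquad1/q_i\le2+4n\le5n.$$
Thus $q_i^{2k_i}\le32n(5n)^4\varepsilon\le(8n)^5\varepsilon\le\sqrt\varepsilon$. This gives $k_i\ge\log(1/\varepsilon)/(4\log(1/q_i))$, and both claimed bounds follow. ∎

### B.7 Proof of Lemma 2

**First packing.** Let $k$ attain the maximum in (2), and write $\rho=\rho_k$. This function is 1-Lipschitz, since it is the smallest radius of a closed ball with at least $k+1$ nodes. Let $B(v,r)$ denote the open ball. Then $|B(v,\rho(v))|\le k$.

We first find a scale at which balls grow slowly. Let $i(v)$ be the least integer $i\ge0$ such that
$$|B(v,8^{-i-1}\rho(v))|\ge8^{-4}|B(v,8^{-i}\rho(v))|.$$
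It exists because balls are nonempty. Let $V_i=\{v:i(v)=i\}$. Since $\sum_{i\ge0}8^{-i}<2$, some $i$ satisfies $\sum_{v\in V_i}\rho(v)\ge\frac128^{-i}n\bar\rho_k$.

Fix this $i$, and put $R(v)=8^{-i}\rho(v)$ and $b(v)=|B(v,R(v))|$. By the definition and minimality of $i(v)$, every $v\in V_i$ satisfies
$$|B(v,R(v)/8)|\ge8^{-4}b(v),\qquad b(v)\le8^{-4i}k.\tag{10}$$

Choose a maximal set $X\subset V_i$ whose distinct points satisfy $\operatorname{dist}(u,u')\ge(R(u)+R(u'))/4$. For every $v\in V_i$, some $u\in X$ has $\operatorname{dist}(u,v)<(R(u)+R(v))/4$. Since $R$ is 1-Lipschitz, this implies $v\in B(u,R(u))$ and $R(v)\le2R(u)$. Therefore
$$\tfrac128^{-2i}n\bar\rho_k\le\sum_{v\in V_i}R(v)\le2\sum_{u\in X}R(u)b(u)\le2\cdot8^{-2i}\sqrt k\sum_{u\in X}R(u)\sqrt{b(u)}.$$
Rearranging gives
$$\sum_{u\in X}R(u)\sqrt{b(u)/n}\ge\Lambda/4.\tag{11}$$

For $u\in X$ and $r\in[R(u)/8,R(u)/4]$, give the cut $B(u,r)$ weight $dr/2$, and merge equal cuts. The balls $B(u,R(u)/4)$ are disjoint, so there are at most $n$ distinct cuts. An edge $e$ crosses cuts belonging to at most two centers. For each center, it does so over a range of radii of length at most $\ell_e$. This is therefore a packing.

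Each cut has at most $k\le n/2$ nodes, so it is its own smaller side. By (10) and (11), the value of the packing is at least
$$\sum_{u\in X}\frac{R(u)}{16}\cdot\frac1{64}\sqrt{b(u)/n}\ge2^{-12}\Lambda.$$

**Second packing.** For $r>0$, consider the connected components formed by the edges of cost less than $r$. Give weight $dr/2$ to each component other than $V$. Any two of these sets are nested or disjoint, so at most $2n$ are distinct. An edge $e$ leaves at most two components, and only when $r\le\ell_e$, so this is a packing.

If $c(r)$ is the number of components, Kruskal's algorithm gives $W=\int_0^\infty(c(r)-1)\,dr$. The total weight is thus at least $W/2$. ∎

### B.8 Proof of Theorem 2

Apply Proposition 3 to either packing of Lemma 2. Its event and the success of the protocol occur together with probability at least $1/2$. The cost is always at least $\sum_i\lambda_ik_i$. The first packing therefore gives $\mathcal C(G)\ge2^{-17}\Lambda\sqrt\kappa\log(1/\varepsilon)$, and the second gives $\mathcal C(G)\ge W\log(1/\varepsilon)/(16\log(5n))$. Averaging the two bounds proves the theorem. ∎

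### B.9 Proof of Theorem 3

**Upper bound.** Take $J=\lceil\log_4n\rceil$, the corresponding $b_j$ from (4), $\delta=\varepsilon/9$, and $K=\lceil2L\Delta/\delta^2\rceil$. Start at $x_0=0$. If $2^J$ divides $k$, set $g_k=\nabla f(x_k)$. Otherwise, let $2^j$ be the largest power of two dividing $k$, and set
$$g_k=g_{k-2^j}+T_{b_j}(x_k,x_{k-2^j}).$$
Update $x_{k+1}=x_k-(\delta/L)g_k/\|g_k\|$, with no move if $g_k=0$. Output a uniformly random point among $x_0,\dots,x_{K-1}$.

The error $\zeta_k=g_k-\nabla f(x_k)$ is a sum of martingale differences, with at most one from each level $j<J$. The term from level $j$ has conditional variance at most $4^j\delta^2/b_j$. By (3), $\mathbb E\|\zeta_k\|^2\le\delta^2$.

The average $f$ is $L$-smooth by Jensen's inequality, so
$$f(x_{k+1})\le f(x_k)-\frac\delta L\big(\|\nabla f(x_k)\|-2\|\zeta_k\|\big)+\frac{\delta^2}{2L}.$$
Summing gives $\mathbb E\|\nabla f(\hat x)\|\le L\Delta/(K\delta)+5\delta/2\le\varepsilon/3$. By Markov's inequality, the success probability is at least $2/3$.

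Level $j$ is used at most $K2^{-j}$ times, and there are at most $1+K2^{-J}$ full gradients. Hence (8) bounds the expected cost. The estimates of Section B.5 give both upper bounds, because $W\le10\Lambda\sqrt n=O(\Lambda L\Delta/\varepsilon^2)$.

**Lower bound.** Take the first packing of Lemma 2, and let $P=\sum_i\lambda_i\sqrt{n_{S_i}/n}$. Set
$$\pi_i=\frac{\lambda_i\sqrt{n_{S_i}/n}}P,\quad L_i=\frac L{3L_0}\sqrt{\frac{n_{S_i}}n},\quad r_i=\frac{\varepsilon\sqrt{2\pi_i}}{L_i},\quad M_i=\Big\lfloor\frac{L_i\Delta}{600\varepsilon^2}\Big\rfloor.$$
For small $c_0$, all $M_i$ are at least $2$. Write $x_i$ for the variables of chain $i$, let
$$f(x)=\sum_iL_ir_i^2\,F_{M_i}(x_i/r_i),$$
and distribute its links as in (5).

The mean-square smoothness constant of chain $i$ is at most
$$L_iL_0\Big(1+\sqrt{\frac n{|S_i|}+\frac n{n-|S_i|}}\Big)\le L.$$
The chains use disjoint variables, so $H(x,y)\le L^2\|x-y\|^2$. By Lemma A.3, the initial gap is at most $\sum_i300M_iL_ir_i^2\le\sum_i\pi_i\Delta=\Delta$.

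Work on the event of Lemma A.1. If $k_i<M_i-1$, the output misses $\xi_{i,M_i+1}$. By Lemma A.3, chain $i$ then contributes more than $2\pi_i\varepsilon^2$ to $\|\nabla f(\hat x)\|^2$. Success therefore requires the set $\mathcal I=\{i:k_i\ge M_i-1\}$ to satisfy $\sum_{i\in\mathcal I}\pi_i\ge1/2$. In that case, the cost is at least
$$\sum_{i\in\mathcal I}\lambda_i(M_i-1)\ge\sum_{i\in\mathcal I}\frac{\lambda_iL_i\Delta}{1800\varepsilon^2}\ge\frac{P}{10800L_0}\cdot\frac{L\Delta}{\varepsilon^2}.$$
This happens with probability at least $1/2$, and $P\ge2^{-12}\Lambda$. With unit costs, $\Lambda\ge\sqrt n$, which also gives the last claim of the theorem. ∎
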